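\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}

\title{Smoothed gradient descent is safe exactly up to step size $1-\alpha^{2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian approximations of a posterior distribution are often computed by fixed-point iterations, such as Expectation Propagation (EP), which users damp by trial and error. \citet{Dehaene} showed that several of these iterations are Newton steps on a smoothed energy landscape. One of them, the $\alpha$-hybrid iteration, has the critical points of the $\alpha$-divergence as its fixed points. That work does not say whether the iteration reaches them, even when the landscape is convex.

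We determine how far the descent picture holds. With step size $\eta$, the $\alpha$-hybrid iteration converges for all log-concave targets in all dimensions if and only if $\eta\le1-\alpha^{2}$. For every larger step, we construct a smooth, strongly log-concave target on which it has an attracting cycle. The original, undamped iteration can cycle in the plane for every $\alpha$, and the condition number at which it starts to fail is $2/\alpha^{3}+O(1/\alpha)$ in every dimension $d\ge2$. The examples rest on the fact that, when the smoothing kernel concentrates, the iteration tends to a semi-implicit variant of Newton's method and not to Newton's method itself.
\end{abstract}

Our target is a log-concave probability density on $\R^{d}$:
\begin{equation}
p(\theta)=\exp(-\psi(\theta)),\qquad\psi\text{ convex.}
\end{equation}
We say that $p$ has condition number at most $\kappa$ if $\psi$ is $C^{2}$ and $aI\preceq\nabla^{2}\psi\preceq\kappa aI$ for some $a>0$. The smoothing parameter $\alpha$ always lies in $(0,1)$.

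We first recall the $\alpha$-hybrid iteration and what is known about it. We then identify its limit when the kernel concentrates. This leads to two sharp thresholds: one for the step size, and one for the condition number when the full step is taken.

The main text gives the results and the reasons behind them. Formal statements and complete proofs are in the appendix.

\section{The alpha-hybrid iteration}

Here is the algorithm of \citet[Section 3]{Dehaene}, with the usual damping by a step size $\eta\in(0,1]$. The original algorithm has $\eta=1$.
\begin{itemize}
\item Choose a Gaussian $q^{(0)}$.
\item For $t=0,1,2,\dots$:
\begin{enumerate}
\item Form the hybrid $h\propto(q^{(t)})^{\alpha}p^{1-\alpha}$, with mean $m$ and covariance $\Sigma$.
\item Smooth the gradient and the curvature of $\psi$ with this kernel:
\begin{equation}
g=E_{h}[\nabla\psi(\theta)],\qquad H=\Sigma^{-1}E_{h}\big[(\theta-m)\nabla\psi(\theta)^{T}\big].\label{eq:gH}
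\end{equation}
\item Move towards the resulting quadratic model:
\begin{equation}
q^{(t+1)}(\theta)\propto q^{(t)}(\theta)^{1-\eta}\exp\Big(-\eta\,g\cdot(\theta-m)-\frac{\eta}{2}(\theta-m)^{T}H(\theta-m)\Big).\label{eq:update}
\end{equation}
\end{enumerate}
\end{itemize}
This is power EP with a single site \citep{Minka05}. After an integration by parts, $g$ and $H$ can be computed from $m$ and $\Sigma$ (eq.~\eqref{eq:stein} below). We use that form as the definition when $\psi$ is not smooth.

The step $\eta=1-\alpha$ is well understood. It replaces $q^{(t)}$ by the Gaussian with the moments of the hybrid, and it decreases the $\alpha$-divergence for the same reason that EM increases the likelihood. \citet{Daudel} and \citet{Guilmeau} analyse this moment-matching update and its under-relaxations.

Longer steps over-relax moment matching by the factor $\eta/(1-\alpha)$. For such schemes, factors below 2 are known to be harmless near a solution \citep{SalRow}. Far from a solution, \citet{DB} showed that EP with many sites behaves like Newton's method and can inherit its oscillations. At the Variational Bayes end, $\alpha=1$, there are examples in which the stable step shrinks as the conditioning worsens \citep{FisherRao}. For fixed $\alpha$, we know of no earlier global guarantee for log-concave targets beyond $\eta=1-\alpha$, and of no sharp threshold.

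\section{A concentrated kernel does not give Newton's method}

\citet[Section 5.1]{Dehaene} argues that smoothed gradient descent reduces to Newton's method whenever its kernel concentrates. For fixed $\alpha<1$, this needs a correction. The quadratic model does become a Taylor expansion of $\psi$. However, the expansion point is the mode of the hybrid, which stays at a distance from the mean of $q^{(t)}$.

To see this, replace $\psi$ by $\beta\psi$, scale the initial precision by $\beta$, and let $\beta\to\infty$. For $\eta=1$, the limits $x_{t}$ of the hybrid means obey (Proposition~\ref{prop:limit}):
\begin{equation}
(1-\alpha)\nabla\psi(x_{t+1})+\alpha\big[\nabla\psi(x_{t})+\nabla^{2}\psi(x_{t})(x_{t+1}-x_{t})\big]=0.\label{eq:implicit}
\end{equation}
At $\alpha=1$ this is Newton's method, in agreement with the many-site limit of \citet{DB}. At $\alpha=0$ it is exact minimization. In between, it is a fractional version of Laplace propagation \citep{Smola}.

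The limit dynamics only see the gradient and the Hessian of $\psi$ at the points they visit. We can therefore design a periodic orbit first and fit a convex landscape to it afterwards. \citet{Goujaud} used this strategy for the heavy-ball method, with the interpolation theory of \citet{Taylor}. We borrow from them the use of orbits generated by a rotation or a cyclic shift. We also prescribe the Hessians, and we make $\psi$ exactly quadratic near each point of the orbit. The cycle then survives at finite $\beta$ and attracts an open set of initializations (Proposition~\ref{prop:cycle}).

\section{The largest safe step is $1-\alpha^{2}$}

Call a step size \emph{safe} if the iteration converges for every log-concave target, in every dimension and from every Gaussian initialization. Our main result is that \textbf{a step size is safe if and only if}
\begin{equation}
\eta\le1-\alpha^{2}.\label{eq:threshold}
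\end{equation}
In this range, each step decreases the $\alpha$-divergence and the iterates converge to its minimizer, with no regularity assumption on the target (Theorem~\ref{thm:safe}). For every larger step, some $C^{\infty}$ target with finite condition number has an attracting cycle (Theorem~\ref{thm:unsafe}).

The threshold comes from comparing slope with curvature. Define
\begin{equation}
\rho=\frac{\eta}{1-\alpha}-1.\label{eq:rho}
\end{equation}
One step multiplies the slope of $-\log q$ at the hybrid mean by $-\rho$. Since the target is log-concave, the same step retains at least a fraction $1-\eta$ of the curvature of $-\log q$. The mismatch between the mean of $q$ and the mean of the hybrid is measured by squared slope over curvature. It cannot grow if $\rho^{2}\le1-\eta$, and
\begin{equation}
1-\eta-\rho^{2}=\frac{\eta\,(1-\alpha^{2}-\eta)}{(1-\alpha)^{2}}.\label{eq:gap}
\end{equation}
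The mismatch between the covariances turns out to be controlled by the same condition. This half of the result is a monotone over-relaxation, in the sense that \citet{Yu} developed for EM.

The converse is less expected. The bound is tight only when the curvature falls at the fastest possible rate, and along a periodic orbit the curvature must come back. Our example does both by moving through many directions. At each step, the curvature falls at almost the fastest rate in the directions that carry the mismatch, while it is restored in another direction.

\section{The full step works up to condition number $2/\alpha^{3}$}

The original step $\eta=1$ is never safe. In fact, for every $\alpha$ it has an attracting cycle of period four on some planar target. This holds even for $\alpha$ close to 0, although at $\alpha=0$ the algorithm terminates in one step.

We can locate the point at which the full step starts to fail. For $\alpha\le1/7$, Theorem~\ref{thm:kappa} gives:
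\begin{align}
\kappa & \le1+\frac{2}{\alpha^{3}}-\frac{5}{\alpha}: &  & \text{convergence for all targets and initializations, in every dimension;}\\
\kappa & \ge1+\frac{2}{\alpha^{3}}: &  & \text{an attracting cycle for some target, in every dimension }d\ge2.
\end{align}
Thus \textbf{the critical condition number is $2/\alpha^{3}$, up to a relative error of order $\alpha^{2}$}. For $\alpha=0.1$, it lies between 1951 and 2001. Equivalently, on targets with a large condition number $\kappa$, the undamped algorithm is reliable up to $\alpha\sim(2/\kappa)^{1/3}$.

The comparison of slope and curvature from the previous section would only reach $\kappa\approx\alpha^{-2}$. To gain the last power of $\alpha$, we use a different Lyapunov function, together with a transport inequality between consecutive hybrids.

\section{Why this matters}

\subsection{Choosing the damping}

The value $\eta=1-\alpha^{2}$ needs no line search and no knowledge of the target beyond log-concavity. It costs the same per iteration as moment matching. On a Gaussian target, the error in the natural parameters is multiplied by $1-\eta$ at each step, so this choice halves the number of iterations.

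The result also covers one case of classical EP \citep{Minka01}. Let $p\propto f^{n}$ have $n\ge2$ identical log-concave sites, and run damped parallel EP from identical Gaussian site approximations. Every hybrid is proportional to $q^{1-1/n}p^{1/n}$, so this is the iteration above with $\alpha=1-1/n$. It converges for all such models if and only if
\begin{equation}
\eta\le\frac{2n-1}{n^{2}}.
\end{equation}
In particular, no convergence theorem for parallel EP on general log-concave sites can allow a larger step.

\subsection{The limits of the descent picture}

The minimizer attracts its own neighborhood whenever $\eta<2(1-\alpha)$ (Theorem~\ref{thm:safe}). This includes the undamped algorithm for every $\alpha<1/2$. Between $1-\alpha^{2}$ and $2(1-\alpha)$, a convex landscape can therefore hold both a stable solution and a stable cycle. No analysis at the fixed point can detect this failure.

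The threshold \eqref{eq:threshold} is uniform over the dimension, and the dimension of our examples grows as $\eta$ decreases to $1-\alpha^{2}$. We do not determine the best step in a fixed dimension. It is always at most $2(1-\alpha)$, because larger steps can cycle on the line (Appendix~\ref{sec:persist}).

\appendix
\newpage
\section*{Appendix}

We write a Gaussian as $q\propto e^{-U}$, where $U$ is a quadratic, defined up to a constant, with Hessian $\Lambda\succ0$. Its hybrid $h$ has mean $m$ and covariance $\Sigma$, and we put
\[
w=-\nabla U(m).
\]
A superscript $+$ marks the next iterate, and a subscript $t$ marks the quantities attached to $q^{(t)}$. An \emph{attracting cycle} is a periodic orbit, of period at least two, that attracts all nearby initializations.

We use four published facts.
\begin{itemize}
\item[(F1)] Marginals of log-concave functions are log-concave \citep{Prekopa}.
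\item[(F2)] Let $h\propto e^{-V}$, where $V-\frac12\theta^{T}M\theta$ is convex and $M\succ0$. Then $\Cov_{h}\preceq M^{-1}$ \citep{BL}. If also $V$ is $C^{2}$ and $\nabla^{2}V\preceq M'$, then $\Cov_{h}\succeq M'^{-1}$ (the Cram\'er--Rao inequality).
\item[(F3)] Let $c_{V}(x,x')=V(x')-V(x)-\nabla V(x)\cdot(x'-x)$. If $h\propto e^{-V}$ with $V$ convex and $C^{2}$, then every probability density $h'$ satisfies $KL(h',h)\ge\inf E[c_{V}(X,X')]$. The infimum is over couplings with $X\sim h$ and $X'\sim h'$ \citep{BobLed,Cordero}.
\item[(F4)] If $W$ is convex with $L$-Lipschitz gradient, then $c_{W}(x,x')\ge|\nabla W(x')-\nabla W(x)|^{2}/(2L)$ \citep[Theorem 2.1.5]{Nesterov}.
\end{itemize}

\section{Steps up to $1-\alpha^{2}$ are safe}

We first put the update in a convenient form. We then compute its exact effect on the $\alpha$-divergence.

\subsection{Rewriting the update}

The hybrid has energy $V=\alpha U+(1-\alpha)\psi$. As in \citet{Dehaene}, the Stein relations $E_{h}[\nabla V]=0$ and $E_{h}[(\theta-m)\nabla V^{T}]=I$ give
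\begin{equation}
(1-\alpha)g=\alpha w,\qquad(1-\alpha)H=\Sigma^{-1}-\alpha\Lambda.\label{eq:stein}
\end{equation}
These formulas define $g$ and $H$ for every log-concave target, as continuous functions of $q$. With $\rho>-1$ as in eq.~\eqref{eq:rho}, the update \eqref{eq:update} becomes
\begin{equation}
\nabla U^{+}(m)=\rho w,\qquad\Lambda^{+}=(1-\eta)\Lambda+\eta H=(1+\rho)\Sigma^{-1}-\rho\Lambda.\label{eq:step}
\end{equation}
By (F2) we have $H\succeq0$. This is the familiar positivity of EP site precisions for log-concave sites \citep{Seeger}. Hence
\begin{equation}
\Lambda^{+}\succeq(1-\eta)\Lambda,\label{eq:memory}
\end{equation}
and $q^{+}$ is a proper Gaussian when $\eta<1$. If $aI\preceq\nabla^{2}\psi\preceq\kappa aI$, the two halves of (F2) give
\begin{equation}
aI\preceq H\preceq\kappa aI,\label{eq:Hbounds}
\end{equation}
so $q^{+}$ is then proper for $\eta=1$ as well.

\subsection{The landscape of the $\alpha$-divergence}

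The $\alpha$-divergence equals $(1-e^{-R})/(\alpha(1-\alpha))$, where
\[
R(q)=-\log\int q^{\alpha}p^{1-\alpha}.
\]
We can therefore work with $R$. The next lemma combines (F1) with the change of variables of \citet[Appendix B.2]{Dehaene}.

\begin{lem}\label{lem:landscape}
The sublevel sets of $R$ are compact in the space of nondegenerate Gaussians. The function $R$ has a unique minimizer $q_{\star}$, which is the only fixed point of the iteration.
\end{lem}

\begin{proof}
Let $q$ have mean $\mu$, and put $S=\Lambda^{-1/2}$. For any measurable set $A$, H\"older's inequality gives
\[
e^{-R(q)}\le q(A)^{\alpha}+p(A^{c})^{1-\alpha}.
\]
Suppose that $q_{k}$ leaves every compact set. Any subsequence has a further subsequence of one of two kinds.
\begin{itemize}
\item Either $\|S_{k}\|\to\infty$, or $S_{k}$ is bounded and $|\mu_{k}|\to\infty$. Then $q_{k}(A)\to0$ for every ball $A$, and we take $A$ large.
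\item The smallest eigenvalue $\sigma_{k}$ of $S_{k}$ tends to 0. Then a slab of width $\sqrt{\sigma_{k}}$ has $q_{k}$-mass tending to 1 and $p$-mass tending to 0. We take $A$ to be its complement.
\end{itemize}
In both cases $R(q_{k})\to\infty$. Since $R$ is continuous, its sublevel sets are compact.

By eq.~\eqref{eq:step}, $q$ is a fixed point exactly when $w=0$ and $\Sigma^{-1}=\Lambda$, that is, when $h$ and $q$ have the same first two moments. In natural parameters, the gradient of $R$ is $\alpha$ times the difference of these moments. So the fixed points are the critical points of $R$.

With $\phi$ the standard Gaussian density,
\[
R=-(1-\alpha)\log\det S-\log\int\phi(z)^{\alpha}p(\mu+Sz)^{1-\alpha}dz.
\]
The second term is convex in $(\mu,S)$ by (F1), and the first is strictly convex in $S\succ0$. Thus all critical points are minimizers and have the same $S$. If two of them had different means, $R$ would be constant on a segment. Since $R$ is real-analytic in $\mu$, it would be constant on a whole line, which contradicts compactness.
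\end{proof}

\subsection{Each step is a descent}

\begin{lem}\label{lem:identity}
Suppose that $\Lambda^{+}\succ0$, and let $s_{1},\dots,s_{d}>0$ be the eigenvalues of $(\Lambda^{+})^{-1}\Lambda$. Then $1+\rho s_{j}>0$, and
\begin{equation}
R(q)-R(q^{+})=KL(h,h^{+})+\frac{\alpha}{2}\,w^{T}\big[\Lambda^{-1}-\rho^{2}(\Lambda^{+})^{-1}\big]w+\frac{\alpha}{2}\sum_{j}\chi(s_{j}),\label{eq:identity}
\end{equation}
where
\begin{equation}
\chi(s)=\frac{(1+\rho)(s-1)}{1+\rho s}-\log s,\qquad\chi'(s)=\frac{(s-1)(1-\rho^{2}s)}{s(1+\rho s)^{2}}.\label{eq:chi}
\end{equation}
\end{lem}

\begin{proof}
Since $\log h=\alpha\log q+(1-\alpha)\log p+R(q)$, we have
\[
R(q)-R(q^{+})=KL(h,h^{+})+\alpha E_{h}[\log q^{+}-\log q].
\]
The slopes of $U$ and $U^{+}$ at $m$ are $-w$ and $\rho w$. Therefore, up to the same constant,
\begin{align*}
-2E_{h}[\log q] & =w^{T}\Lambda^{-1}w+\tr(\Lambda\Sigma)-\log\det\Lambda,\\
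-2E_{h}[\log q^{+}] & =\rho^{2}w^{T}(\Lambda^{+})^{-1}w+\tr(\Lambda^{+}\Sigma)-\log\det\Lambda^{+}.
\end{align*}
Choose coordinates in which $\Lambda^{+}=I$ and $\Lambda=\operatorname{diag}(s_{j})$. By eq.~\eqref{eq:step}, $\Sigma$ is then diagonal with entries $(1+\rho)/(1+\rho s_{j})$, which must be positive. Subtracting the two lines gives the result.
\end{proof}

\begin{thm}\label{thm:safe}
Global convergence below the threshold.

Let $p$ be any log-concave density on $\R^{d}$. If $0<\eta\le1-\alpha^{2}$, then $R(q^{+})<R(q)$ for all $q\ne q_{\star}$, and $q^{(t)}\to q_{\star}$ from every initialization. If only $\eta<2(1-\alpha)$, the same conclusions hold on a neighborhood of $q_{\star}$.
\end{thm}

\begin{proof}
In both cases $\rho^{2}<1$. Suppose that at some $q$ we have $\Lambda^{+}\succ0$ and
\begin{equation}
\Lambda^{+}\succeq\rho^{2}\Lambda.\label{eq:good}
\end{equation}
Then the second term on the right of eq.~\eqref{eq:identity} is nonnegative. Also $\rho^{2}s_{j}\le1$, so eq.~\eqref{eq:chi} and $\chi(1)=0$ give $\chi(s_{j})\ge0$, with equality only if $s_{j}=1$. Hence $R(q^{+})\le R(q)$. Equality forces $\Lambda^{+}=\Lambda$, and then $(1-\rho^{2})w^{T}\Lambda^{-1}w=0$. In that case $q$ is a fixed point, so $q=q_{\star}$.

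If $\eta\le1-\alpha^{2}$, eqs.~\eqref{eq:gap} and \eqref{eq:memory} show that \eqref{eq:good} holds everywhere. If $\eta<2(1-\alpha)$, it holds strictly at $q_{\star}$. By continuity and Lemma~\ref{lem:landscape}, it then holds on a sublevel set $\{R\le R(q_{\star})+\delta\}$ with $\delta>0$.

In either case, the iterates stay in a compact sublevel set and $R(q^{(t)})$ decreases to a limit. By continuity, every limit point $q$ satisfies $R(q^{+})=R(q)$, so it equals $q_{\star}$.
\end{proof}

\section{From concentrated kernels to true cycles}

This section reduces the construction of a cycle to a finite system of equations and inequalities.

\subsection{The concentrated limit}

Let $\psi$ be $C^{2}$ and strongly convex, with bounded Hessian. Take the target $p\propto e^{-\beta\psi}$ and write the approximation as $q\propto e^{-\beta U}$. The update reads
\[
U^{+}=(1-\eta)U+\eta\,G_{\beta}(U).
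\]
Here $G_{\beta}(U)$ is the quadratic with gradient $g+H(\theta-m)$, where $g$ and $H$ are given by eq.~\eqref{eq:gH} for the function $\psi$ and the kernel $h\propto e^{-\beta V}$, $V=\alpha U+(1-\alpha)\psi$.

Let $x(U)$ be the minimizer of $V$. It depends continuously on $U$. If $c_{1}I\preceq\nabla^{2}V\preceq c_{2}I$, then comparison with quadratics and (F2) give
\begin{equation}
h(\theta)\le\Big(\frac{\beta c_{2}}{2\pi}\Big)^{d/2}e^{-\beta c_{1}|\theta-x(U)|^{2}/2},\qquad\Sigma^{-1}\preceq\beta c_{2}I.\label{eq:tails}
\end{equation}

\begin{prop}\label{prop:limit}
As $\beta\to\infty$, the hybrid mean tends to $x(U)$, and $G_{\beta}(U)$ tends to the second-order Taylor polynomial of $\psi$ at $x(U)$. The convergence is locally uniform in $U$.
\end{prop}

\begin{proof}
Let $U_{\beta}\to U$, and put $x_{\beta}=x(U_{\beta})$ and $x=x(U)$. Under the hybrid of $U_{\beta}$, the density of $\xi=\sqrt{\beta}(\theta-x_{\beta})$ converges pointwise to that of $\mathcal{N}(0,\nabla^{2}V(x)^{-1})$. By eq.~\eqref{eq:tails}, it is dominated by a multiple of a fixed Gaussian density. The function $\zeta=\sqrt{\beta}(\nabla\psi(\theta)-\nabla\psi(x_{\beta}))$ is $O(|\xi|)$ and converges pointwise to $\nabla^{2}\psi(x)\xi$. Dominated convergence gives $m\to x$, $g\to\nabla\psi(x)$ and $H=\Cov(\xi)^{-1}\Cov(\xi,\zeta)\to\nabla^{2}\psi(x)$.
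\end{proof}

For $\eta=1$, the equation $\nabla V=0$ at the next step is eq.~\eqref{eq:implicit}.

\subsection{Fitting a convex landscape}

The following lemma adds prescribed Hessians to the conjugation argument of \citet{Taylor}.

\begin{lem}\label{lem:interp}
Let $L>0$. Suppose that finitely many points $x_{t}$, vectors $v_{t}$ and symmetric matrices $B_{t}$ satisfy
\begin{equation}
0\prec B_{t}\preceq LI,\qquad v_{t}\cdot(x_{t}-x_{s})>\frac{|v_{t}-v_{s}|^{2}}{2L}\quad(s\ne t).\label{eq:interp}
\end{equation}
Then there is a $C^{\infty}$ function $W$ with $0\preceq\nabla^{2}W\preceq LI$ such that $\nabla W(\theta)=v_{t}+B_{t}(\theta-x_{t})$ near each $x_{t}$.
\end{lem}

\begin{proof}
Let $\omega(r)=r^{2}/2$ for $0\le r\le\tau$, and $\omega(r)=\tau r-\tau^{2}/2$ for $r\ge\tau$. Define the convex functions
\[
\varphi_{t}(v)=x_{t}\cdot v_{t}-\frac{|v_{t}|^{2}}{2L}+\Big(x_{t}-\frac{v_{t}}{L}\Big)\cdot(v-v_{t})+\omega\big(|(B_{t}^{-1}-L^{-1}I)^{1/2}(v-v_{t})|\big).
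\]
For $s\ne t$,
\[
\varphi_{t}(v_{t})-\varphi_{s}(v_{t})=v_{t}\cdot(x_{t}-x_{s})-\frac{|v_{t}-v_{s}|^{2}}{2L}-O(\tau),
\]
which is positive for small $\tau$. The function $\Phi(v)=\max_{t}\varphi_{t}(v)+|v|^{2}/(2L)$ is $L^{-1}$-strongly convex, and near $v_{t}$ its gradient is $x_{t}+B_{t}^{-1}(v-v_{t})$. Its conjugate $\Phi^{*}$ is therefore convex, has $L$-Lipschitz gradient, and has the required gradient near $x_{t}$. Convolve $\Phi^{*}$ with an even $C^{\infty}$ probability density of small compact support. This preserves all three properties.
\end{proof}

\subsection{Cycles persist at finite concentration}\label{sec:persist}

\begin{prop}\label{prop:cycle}
Let $n\ge2$. Suppose that $x_{t},w_{t}\in\R^{d}$ and $\Lambda_{t}\succ0$, indexed by $t\in\Z/n\Z$, satisfy
\begin{equation}
\Lambda_{t+1}(x_{t}-x_{t+1})=w_{t+1}+\rho w_{t}.\label{eq:orbit}
\end{equation}
Put $g_{t}=\alpha w_{t}/(1-\alpha)$ and $H_{t}=(\Lambda_{t+1}-(1-\eta)\Lambda_{t})/\eta$. Suppose that, for some $a,L>0$, eq.~\eqref{eq:interp} holds with $v_{t}=g_{t}-ax_{t}$ and $B_{t}=H_{t}-aI$. Then some $C^{\infty}$ target with condition number at most $1+L/a$ has an attracting cycle of period $n$.

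Such $a$ and $L$ exist whenever
\begin{equation}
\Lambda_{t+1}\succ(1-\eta)\Lambda_{t},\qquad w_{t}\cdot(x_{t}-x_{s})>0\quad(s\ne t).\label{eq:qual}
\end{equation}
\end{prop}

\begin{proof}
For the last claim, take $a$ small and then $L$ large.

Let $\psi=a|\theta|^{2}/2+W$, with $W$ from Lemma~\ref{lem:interp}. For some $r>0$, $\psi$ agrees on the ball of radius $2r$ around $x_{t}$ with a quadratic $T_{t}$, whose Hessian is $H_{t}$ and whose gradient at $x_{t}$ is $g_{t}$.

Let $U_{t}$ be the quadratic with Hessian $\Lambda_{t}$ and gradient $-w_{t}$ at $x_{t}$. Then $x(U_{t})=x_{t}$. The points $x_{t}$ are distinct by eq.~\eqref{eq:interp}, so the $U_{t}$ are distinct. The quadratic $(1-\eta)U_{t}+\eta T_{t}$ has Hessian $\Lambda_{t+1}$ and gradient $\rho w_{t}$ at $x_{t}$. By eq.~\eqref{eq:orbit}, its gradient at $x_{t+1}$ is $-w_{t+1}$, so it equals $U_{t+1}$. For the target $p\propto e^{-\beta\psi}$, we thus have
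\begin{equation}
U^{+}-U_{t+1}=(1-\eta)(U-U_{t})+\eta\,(G_{\beta}(U)-T_{t}).\label{eq:contract}
\end{equation}

In the space of quadratics modulo constants, choose disjoint closed balls $\mathcal{B}_{t}$ of equal radius around the $U_{t}$. Take them small enough that every $U\in\mathcal{B}_{t}$ has positive definite Hessian and satisfies $|x(U)-x_{t}|\le r$. The estimates below are uniform on $\mathcal{B}_{t}$.

For a fixed kernel, the formulas \eqref{eq:gH} are linear in $\psi$ and reproduce quadratics. So $G_{\beta}(U)-T_{t}$ is obtained from them by replacing $\nabla\psi$ with $e=\nabla\psi-\nabla T_{t}$. This function grows at most linearly and vanishes within distance $r$ of $x(U)$. By eq.~\eqref{eq:tails}:
\begin{itemize}
\item the expectation of $e$ times any fixed polynomial is exponentially small in $\beta$;
\item each moment of $h$ is bounded, and $\Sigma^{-1}=O(\beta)$.
\end{itemize}
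The derivative of an expectation $E_{h}[F]$ in the direction of a quadratic $U'$ is $-\alpha\beta\Cov_{h}(F,U')$. Differentiating in $U$ therefore costs only polynomial factors in $\beta$. It follows that $G_{\beta}-T_{t}$ and its derivative tend to 0 uniformly on $\mathcal{B}_{t}$.

For large $\beta$, eq.~\eqref{eq:contract} now shows that the update maps $\mathcal{B}_{t}$ into the interior of $\mathcal{B}_{t+1}$, with Lipschitz constant at most $1-\eta/2$. Its $n$-th iterate is a contraction of $\mathcal{B}_{0}$. The fixed point of this contraction gives the attracting cycle.
\end{proof}

As a first example, let $\eta>2(1-\alpha)$, so that $\rho>1$. The scalars $x_{t}=(-1)^{t}$, $\Lambda_{t}=1$ and $w_{t}=2(-1)^{t}/(\rho-1)$ satisfy eqs.~\eqref{eq:orbit} and \eqref{eq:qual}. This gives a cycle of period two on the line.

\section{Every larger step can cycle}

\begin{thm}\label{thm:unsafe}
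Attracting cycles above the threshold.

Let $1-\alpha^{2}<\eta\le1$. For all sufficiently large $n$, there is a $C^{\infty}$ target on $\R^{n}$, with finite condition number, on which the iteration has an attracting cycle of period $n$.
\end{thm}

The orbit is generated by a cyclic shift of the coordinates. Its covariance is the sum of two parts. A part of rank two makes the slope overshoot. A diagonal part absorbs the error made in closing the loop.

\begin{proof}
\emph{Reduction to one matrix.} Let $e_{0},\dots,e_{n-1}$ be the standard basis, with indices modulo $n$, and let $Pe_{j}=e_{j+1}$. We will find a matrix $K\succ0$ and a vector $b$ such that
\begin{align}
 & K(e_{0}+\rho e_{1})=b-Pb,\label{eq:K1}\\
 & b_{0}=0,\qquad b_{j}>0\quad(1\le j\le n-1),\label{eq:K2}\\
 & (1-\eta)P^{T}KP\prec K.\label{eq:K3}
\end{align}
Given these, set
\[
w_{t}=P^{-t}e_{0},\qquad x_{t}=-P^{-t}b,\qquad\Lambda_{t}=P^{-t}K^{-1}P^{t}.
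\]
Eq.~\eqref{eq:K1} is eq.~\eqref{eq:orbit} at $t=-1$, and the other values of $t$ follow by applying powers of $P$. Eq.~\eqref{eq:K2} gives $w_{t}\cdot(x_{t}-x_{s})=b_{s-t}>0$ for $s\ne t$. Eq.~\eqref{eq:K3} gives $(1-\eta)\Lambda_{t+1}^{-1}\prec\Lambda_{t}^{-1}$, hence $\Lambda_{t+1}\succ(1-\eta)\Lambda_{t}$. Proposition~\ref{prop:cycle} then proves the theorem.

\emph{Choice of constants.} The assumption on $\eta$ gives $\rho>\alpha$ and $1-\eta<\alpha^{2}$. Put $k=\rho/\alpha>1$. Choose $\Gamma$, $c\in(1/k,1)$ and $\delta>0$, independently of $n$, so that
\begin{equation}
\alpha\Gamma>1,\qquad(1-\eta)\Gamma^{2}<1,\qquad\delta^{2}<kc-1<\alpha(k-c).\label{eq:constants}
\end{equation}
The last inequality holds when $c$ is close to $1/k$.

Let $f_{0},f_{1}\in\R^{2}$ be unit vectors with $f_{0}\cdot f_{1}=-c$, and let $J$ be the reflection that exchanges them. Define
\[
u_{j}=\alpha^{-j}J^{j}f_{0}\quad(0\le j\le n-2),\qquad y=u_{0}+\rho u_{1}=f_{0}+kf_{1}\ne0.
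\]
The vector $u_{n-1}$ is chosen below. Let $A$ be the $2\times n$ matrix with columns $u_{j}$, and set
\[
D=\operatorname{diag}(\delta\Gamma^{j})_{0\le j\le n-1},\qquad K=A^{T}A+D^{2}\succ0.
\]

\emph{Eqs.~\eqref{eq:K1} and \eqref{eq:K2}.} Take $n\ge4$. The coordinates $r_{j}$ of $K(e_{0}+\rho e_{1})$ are
\begin{align*}
r_{0} & =-(kc-1)+\delta^{2}<0,\\
r_{j} & =\alpha^{-j}(k-c)+\rho\delta^{2}\Gamma^{2}\,\mathbf{1}_{j=1} &  & (j\text{ odd},\ j\le n-2),\\
r_{j} & =-\alpha^{-j}(kc-1) &  & (j\text{ even},\ 2\le j\le n-2),
\end{align*}
and $r_{n-1}=u_{n-1}\cdot y$. We choose
\[
u_{n-1}=-(r_{0}+\dots+r_{n-2})\,y/|y|^{2}.
\]
Then $\sum_{j}r_{j}=0$ and $|u_{n-1}|=O(\alpha^{-n})$.

Put $b_{0}=0$ and $b_{j}=r_{1}+\dots+r_{j}$. Then $b_{j}-b_{j-1}=r_{j}$ for every $j$ modulo $n$, which is eq.~\eqref{eq:K1}. We have $r_{j}>0$ for odd $j\le n-2$, and eq.~\eqref{eq:constants} gives $r_{j}+r_{j+1}>0$ for odd $j\le n-3$. Hence $b_{j}>0$ for $1\le j\le n-2$. Finally, $b_{n-1}=-r_{0}>0$.

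\emph{Eq.~\eqref{eq:K3}.} Write $\|v\|^{2}=v^{T}Kv=|Av|^{2}+|Dv|^{2}$. Since $\Gamma>1$, we have $|DPv|\le\Gamma|Dv|$. Since $u_{j+1}=\alpha^{-1}Ju_{j}$ for $j\le n-3$,
\[
APv=\alpha^{-1}JAv+v_{n-2}\,(u_{n-1}-\alpha^{-1}Ju_{n-2})+v_{n-1}\,(u_{0}-\alpha^{-1}Ju_{n-1}).
\]
The two vectors in parentheses are $O(\alpha^{-n})$, while $|v_{n-2}|$ and $|v_{n-1}|$ are at most $\delta^{-1}\Gamma^{2-n}|Dv|$. Using $\alpha^{-1}<\Gamma$ and the triangle inequality, we get
\[
\|Pv\|\le\big(\Gamma+C(\alpha\Gamma)^{-n}\big)\|v\|,
\]
with $C$ independent of $n$ and $v$. The first two inequalities in \eqref{eq:constants} now give eq.~\eqref{eq:K3} for all large $n$.
\end{proof}

\section{The critical condition number of the full step}

In this section $\eta=1$. Thus $\rho=\alpha/(1-\alpha)$, $g_{t}=\rho w_{t}$ and $\Lambda_{t+1}=H_{t}$.

\begin{thm}\label{thm:kappa}
The threshold for the undamped iteration.
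\begin{enumerate}
\item[(a)] Let $\alpha\le1/7$. If the target has condition number at most $1+2/\alpha^{3}-5/\alpha$, then $q^{(t)}\to q_{\star}$ from every initialization, in every dimension.
\item[(b)] For every $\alpha\in(0,1)$ and every $d\ge2$, some $C^{\infty}$ target on $\R^{d}$ with finite condition number has an attracting cycle of period four. If $\alpha\le1/4$, its condition number can be taken to be at most $1+2/\alpha^{3}$.
\end{enumerate}
\end{thm}

For (a), we use (F3) to show that the means of the hybrids obey the same quadratic inequalities as the points of the concentrated limit. We then combine these inequalities into a Lyapunov function, in the manner of \citet{Lessard}. For (b), we nearly saturate them on a square.

\subsection{Convergence}

\begin{proof}[Proof of (a)]
Put $L=2/\alpha^{3}-5/\alpha$ and $\nu=1/L$. The iteration commutes with dilations, so we may assume that $\psi=|\theta|^{2}/2+W$ with $0\preceq\nabla^{2}W\preceq LI$. We consider only $t\ge1$. By eq.~\eqref{eq:Hbounds}, $I\preceq\Lambda_{t}\preceq(1+L)I$.

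\emph{The covariance term is nonnegative.} Let $C_{t}=\sum_{j}\chi(s_{j})$ be the last sum in eq.~\eqref{eq:identity} at step $t$. Each $s_{j}$ lies in $[\alpha^{3}/2,\,2/\alpha^{3}]$. By eq.~\eqref{eq:chi}, $\chi$ decreases on $(0,1]$, increases on $[1,\rho^{-2}]$ and decreases afterwards. Moreover,
\[
\chi(2/\alpha^{3})=\frac{2-\alpha^{3}}{\alpha(2+\alpha^{2}-\alpha^{3})}-\log\frac{2}{\alpha^{3}}\ge\frac{1}{\alpha}-\alpha-\log\frac{2}{\alpha^{3}}.
\]
The right side exceeds $0.3$ at $\alpha=1/7$ and grows as $\alpha$ decreases. So $\chi>0$ on $(0,2/\alpha^{3}]\setminus\{1\}$. Hence $C_{t}\ge0$, and $C_{t}\to0$ implies $\Lambda_{t+1}-\Lambda_{t}\to0$.

\emph{A modified energy.} Define
\[
\mathcal{E}_{t}=R(q^{(t)})-\frac{\alpha}{2}w_{t}^{T}\Lambda_{t}^{-1}w_{t}=(1-\alpha)KL(h_{t},p)+\alpha KL\big(h_{t},\mathcal{N}(m_{t},\Lambda_{t}^{-1})\big)\ge0.
\]
The equality follows from $R(q)=(1-\alpha)KL(h,p)+\alpha KL(h,q)$. Fix $t$, and write
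\[
\Delta=m_{t+1}-m_{t},\qquad y=g_{t+1}-g_{t}-\Delta,\qquad z=(\Lambda_{t+1}-I)\Delta.
\]
The slope of $U_{t+1}$ is $\rho w_{t}$ at $m_{t}$ and $-w_{t+1}$ at $m_{t+1}$, so
\begin{equation}
\Lambda_{t+1}\Delta=-w_{t+1}-\rho w_{t},\qquad\text{or equivalently}\qquad g_{t+1}=\alpha(y-z).\label{eq:yz}
\end{equation}
Use this to eliminate $\rho w_{t}$ from eq.~\eqref{eq:identity}:
\[
\mathcal{E}_{t}-\mathcal{E}_{t+1}=KL(h_{t},h_{t+1})-\frac{\alpha}{2}\Delta^{T}\Lambda_{t+1}\Delta-(1-\alpha)\,g_{t+1}\cdot\Delta+\frac{\alpha}{2}C_{t}.
\]
The energy of $h_{t+1}$ is $\alpha U_{t+1}+(1-\alpha)(|\theta|^{2}/2+W)$, and $y=E_{h_{t+1}}[\nabla W]-E_{h_{t}}[\nabla W]$. Apply (F3), then (F4), then Jensen's inequality under an arbitrary coupling:
\[
KL(h_{t},h_{t+1})\ge\frac{\alpha}{2}\Delta^{T}\Lambda_{t+1}\Delta+\frac{1-\alpha}{2}\big(|\Delta|^{2}+\nu|y|^{2}\big).
\]
We conclude that
\begin{equation}
\mathcal{E}_{t}-\mathcal{E}_{t+1}\ge\frac{1-\alpha}{2}\,Q+\frac{\alpha}{2}C_{t},\qquad Q=|\Delta|^{2}+\nu|y|^{2}-2\alpha(y-z)\cdot\Delta.\label{eq:Q}
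\end{equation}
We need two more relations. The first follows from eq.~\eqref{eq:yz}, and the second from $0\preceq\Lambda_{t+1}-I\preceq LI$:
\begin{equation}
|g_{t}|^{2}-|g_{t+1}|^{2}=|\Delta+y|^{2}-2\alpha(y-z)\cdot(\Delta+y),\qquad z\cdot\Delta\ge\nu|z|^{2}.\label{eq:two}
\end{equation}

\emph{A sum of squares.} Put
\[
r=1-\frac{\alpha}{2}+\alpha^{2}\in\Big[\frac{15}{16},1\Big],\qquad u=\alpha^{2}r,\qquad\sigma=\frac{\alpha u}{\alpha-u}.
\]
Expanding both sides shows that
\begin{align}
(1-u)Q+u\big(|g_{t}|^{2}-|g_{t+1}|^{2}\big)={} & |\Delta-(\alpha-u)y-\sigma z|^{2}+2(\alpha+\sigma)\big(z\cdot\Delta-\nu|z|^{2}\big)\nonumber\\
 & +\gamma_{1}|y|^{2}+\gamma_{2}|z|^{2},\label{eq:sos}
\end{align}
where
\[
\gamma_{1}=(1-u)(\nu+u)-\alpha^{2},\qquad\gamma_{2}=\frac{\alpha^{2}}{(\alpha-u)^{2}}\big(2\nu(\alpha-u)-u^{2}\big).
\]
Both coefficients are positive. Since $\nu=\alpha^{3}/(2-5\alpha^{2})\ge\alpha^{3}/2+\alpha^{5}$,
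\[
\gamma_{1}\ge(1-\alpha^{2})(\alpha^{2}+\alpha^{4}+\alpha^{5})-\alpha^{2}=\alpha^{5}(1-\alpha-\alpha^{2})>0.
\]
The inequality $\gamma_{2}>0$ is equivalent to $r^{2}+\alpha r-1<\frac52\alpha^{2}r^{2}$. Its left side equals $\frac74\alpha^{2}+\alpha^{4}\le2\alpha^{2}$, while $\frac52r^{2}>2$.

\emph{Conclusion.} Define
\[
\mathcal{L}_{t}=\frac{2(1-u)}{1-\alpha}\,\mathcal{E}_{t}+u|g_{t}|^{2}\ge0.
\]
By eqs.~\eqref{eq:Q}, \eqref{eq:two} and \eqref{eq:sos},
\[
\mathcal{L}_{t}-\mathcal{L}_{t+1}\ge\gamma_{1}|y|^{2}+\gamma_{2}|z|^{2}+\rho(1-u)C_{t}.
\]
The right side is therefore summable over $t$. It follows that $\Lambda_{t+1}-\Lambda_{t}\to0$ and, by eq.~\eqref{eq:yz}, that $w_{t}\to0$. Also $\mathcal{E}_{t}$ is bounded, so $R(q^{(t)})$ is bounded and the iterates stay in a compact set. Every limit point has $w=0$ and $\Lambda^{+}=\Lambda$. It is thus a fixed point, and equals $q_{\star}$ by Lemma~\ref{lem:landscape}.
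\end{proof}

\subsection{A cycle on a square}

\begin{proof}[Proof of (b)]
Identify $\R^{2}$ with $\mathbb{C}$. For $t\in\Z/4\Z$, define
\[
x_{t}=-\frac{1+i}{2}\,i^{t},\qquad y=\frac{1}{\alpha}-i\Big(\frac{1}{\alpha}-\alpha\Big),\qquad v_{t}=y\,x_{t},\qquad g_{t}=x_{t}+v_{t}.
\]
Then $x_{1}-x_{0}=1$ and $v_{1}-v_{0}=y$. Let
\[
z=y-\frac{g_{1}}{\alpha}=z_{1}+iz_{2},\qquad z_{1}=\frac{1-\alpha}{2\alpha}>0,\qquad z_{2}=\frac{1}{\alpha^{2}}-\frac{1}{2\alpha}-\frac12+\alpha.
\]
Choose any $L$ such that
\begin{equation}
L>|y|^{2}/\alpha,\qquad L>|z|^{2}/z_{1}.\label{eq:L}
\end{equation}

View $z$ as a real vector and put $B_{0}=zz^{T}/z_{1}+\operatorname{diag}(0,\delta)$. For small $\delta>0$, we have $0\prec B_{0}\preceq LI$ and $B_{0}(x_{1}-x_{0})=z$. Let $B_{t}$ be the conjugate of $B_{0}$ by the rotation $i^{t}$. Set $\Lambda_{t+1}=I+B_{t}$ and $w_{t}=g_{t}/\rho$.

As in eq.~\eqref{eq:yz}, the orbit equation \eqref{eq:orbit} at $t=0$ is equivalent to $g_{1}=\alpha(y-z)$. This holds by the definition of $z$, and the other values of $t$ follow by rotation.

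For $s-t=1,2,3$, the inequalities between $v_{t}$ and $v_{s}$ in \eqref{eq:interp} read
\[
\frac{2}{\alpha}-\alpha>\frac{|y|^{2}}{L},\qquad\frac{1}{\alpha}>\frac{|y|^{2}}{L},\qquad\alpha>\frac{|y|^{2}}{L}.
\]
All three follow from eq.~\eqref{eq:L}. Proposition~\ref{prop:cycle} with $a=1$ gives an attracting cycle on a target with condition number at most $1+L$. For $d>2$, extend the vectors by zeros and each $B_{t}$ by the block $LI$ before applying the proposition.

It remains to check that $L=2/\alpha^{3}$ satisfies eq.~\eqref{eq:L} when $\alpha\le1/4$. The first inequality holds because $|y|^{2}<2/\alpha^{2}$. The second is equivalent to $\alpha^{4}|z|^{2}<1-\alpha$, and
\[
\alpha^{4}|z|^{2}=1-\alpha-\frac{\alpha^{2}}{2}(1-4\alpha)-\frac{\alpha^{4}}{2}-\alpha^{5}(1-\alpha)<1-\alpha.\qedhere
\]
\end{proof}

\end{document}
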